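\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\cost}{\mathcal C}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Coase Meets Zipf]{Coase Meets Zipf: Firm Sizes in Nonconvex Production Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive Zipf's law from a Coasian model in which identical firms choose how
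much to subcontract and how many suppliers to use. Costs must have diminishing
returns at large scale, and the cost of managing suppliers must grow at a
regular rate between polynomial and exponential. Convexity is not needed. For
every positive transaction cost, the large firms in every equilibrium obey the
rank-size rule with exponent one, in both sales and value added. If the cost of
managing suppliers grows faster than polynomially, the rule also holds between
realized sizes. If this cost is a power, we find the logarithmic correction and
a threshold for transaction costs above which one firm retains a positive share
of all value added. The proofs reduce the nonconvex Bellman equation to a
scalar recursion.

\vspace{1em}
\noindent
{\bf JEL Classification:} C61, D21, D85, L11
\end{abstract}

\maketitle

\section{Introduction}

The number of firms larger than a given size is roughly inversely proportional
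to that size \citep{axtell}. This regularity, known as Zipf's law, matters for
industry concentration and aggregate volatility \citep{gabaix}. Most theories
of the size distribution start from differences between firms, in the form of
managerial talent \citep{lucas}, histories of shocks \citep{luttmer} or randomly
drawn techniques \citep{oberfield}.

\cite{kns14, kns18} proposed a different source of heterogeneity. In their
formalization of \cite{coase}, identical firms weigh the cost of working
in-house against the cost of using the market, and end up with different sizes
because they occupy different positions in a production network. Explaining the
size distribution in this way was the stated aim of \cite{kns14}. For the model
in which firms also choose their number of suppliers, \cite{yz} and \cite{knsz}
characterize equilibrium prices as the unique solution, within an order
interval, of a Bellman equation with a negative discount rate. Firm sizes in
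that model have been studied by simulation. We know of no theorem on their
upper tail, and \cite{yz} leave the mechanism behind their simulated
distributions as an open question.

The obstacle is nonconvexity. Once the number of suppliers is a choice, the
price function is no longer convex, and Euler equations do not identify the
equilibrium. \cite{knsz} single out nonconvex problems as the task left by
their theory. With the number of branches fixed at two, they do obtain a power
law for city sizes, but its exponent depends on the parameters and reaches one
only at the boundary of the admissible range.

We show that no such tuning is needed when branching is endogenous. We assume
that in-house costs have positive slope at zero and eventually exceed some
power greater than one. We also assume that the elasticity of the cost of
assembling inputs from $k$ suppliers is eventually bounded below by a number
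greater than one, and is of order $k^b$ for some $b \in [0,1]$. Under these
conditions we prove three sets of results.

The first is the rank-size rule (Theorem~\ref{t:zipf}). If the final good
requires a mass $S$ of tasks, then in any equilibrium a firm of size $z$ has
rank $S z^{-1+o(1)}$ as $z \to \infty$, uniformly in $S$. This holds for every
positive transaction cost, whether size is measured by sales, value added or
assembly costs. When $b>0$, the same formula counts the firms above every large
level $z$ up to the maximum size. Diminishing returns in assembly are essential.
If assembly costs are asymptotically linear, then all firms but one are of
bounded size.

The second concerns assembly costs such as $(k-1)^\gamma$ with $\gamma>1$
(Theorem~\ref{t:power}). We determine prices, depth and ranks up to constants.
The transaction cost $\tau$ enters the order of a firm's rank only through a
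logarithmic factor, but this factor decides concentration. The largest firm's
share of value added vanishes as $S \to \infty$ if $\tau(\gamma-1) \leq 1$, and
stays bounded away from zero otherwise.

The third gives explicit limits of the size distribution
(Theorems~\ref{t:limit} and \ref{t:pool}). They are indexed by one real
parameter, of which countably many values are excluded. The same limits arise
when firms treat suppliers unequally, or when total cost is only approximately
minimized. Pooling industries over this parameter gives a tail $z^{-1+o(1)}$ at
all large $z$, for every $b \in [0,1]$.

Our method is to apply a Legendre transform to the Bellman equation and then
control the duality gap. The use of such transforms in dynamic programming goes
back to \cite{bk}. We also borrow value losses from turnpike theory
\citep{mckenzie}. Small duality gaps in large separable problems are familiar
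from \cite{ae}, but that argument lets identical units make different choices,
which the present model forbids within a layer. We use a direct construction
instead.

Hierarchies have been linked to power laws since \cite{beckmann}; see
\cite{hsu} for an equilibrium treatment of cities. Endogenous spans of control
are studied by \cite{kl} and \cite{qian}. Trees of doubly logarithmic depth,
like those in Theorem~\ref{t:power}, arise in a spanning tree problem in
\cite{afw}. The closest economic result is due to \cite{geerolf}, who obtains
Zipf's law in a static assignment model of knowledge hierarchies as the number
of levels grows. His agents differ in skill, whereas our firms are identical.
Our conclusion can also be compared with that of \cite{ss}, in whose entry-exit
model competitive equilibrium requires a tail index strictly above one.

Section~\ref{s:model} presents the model and its dual.
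Section~\ref{s:size} treats firm sizes and concentration.
Section~\ref{s:asym} turns to asymmetric networks and limit distributions, and
Section~\ref{s:c} concludes. Proofs are in the appendix.

\section{Production Networks and Shadow Prices}\label{s:model}

In this section we describe the model of snakes and spiders in Section~5.2 of
\cite{knsz}, without convexity, and reduce it to a scalar recursion. We write
$A \asymp B$ if $A/B$ is eventually bounded above and below by positive
constants. Unless stated otherwise, these constants, the generic constant $C$
and all $o(1)$ terms depend only on the primitives $c$, $g$ and $\tau$ below.

\subsection{Set Up}

A final good requires a mass $S>0$ of tasks.\footnote{\cite{knsz} set $S=1$.
Our model takes that form after replacing $c(v)$ with $c(Sv)$. Thus $S$
measures the complexity of the good relative to the scale at which diminishing
returns set in.} A firm responsible for $s$ tasks, which we call its
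\emph{scope}, performs $v$ of them at cost $c(v)$ and divides the rest equally
among $k$ suppliers. It pays an assembly cost $g(k)$, and each dollar received
by a supplier costs it $\delta := 1+\tau$ dollars, where $\tau>0$. Throughout,
$g \colon \NN \to \RR_+$ is strictly increasing and unbounded, with $g(1)=0$.

\begin{assumption}\label{a:c}
The function $c \colon \RR_+ \to \RR_+$ is nondecreasing and continuously
differentiable, with $c(0)=0$ and $c'(0)>0$. For some $\alpha>0$, we have
$c(v) \geq v^{1+\alpha}$ for all large $v$.
\end{assumption}

\begin{assumption}\label{a:g}
The elasticity $e(k) := k\,[g(k+1)-g(k)]/g(k)$, defined for $k \geq 2$,
satisfies $\liminf_k e(k)>1$ and $e(k) \asymp k^b$ for some $b \in [0,1]$.
\end{assumption}

The case $b=0$ includes $g(k)=\beta (k-1)^\gamma$ with $\beta>0$ and
$\gamma>1$. The case $b>0$ includes $g(k)=\beta[\exp((k-1)^b)-1]$. Both
assumptions are maintained, except in Proposition~\ref{p:star}. We set
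$m := \inf_{v>0} c(v)/v$, which is positive.

Layers are indexed by $i \geq 0$, starting from the final producer. An
\emph{allocation} is a sequence $\{(v_i,k_i)\}$ in $\RR_+ \times \NN$ with
$\sum_i N_i v_i = S$, where $N_0=1$ and $N_{i+1}=k_i N_i$. Layer $i$ has $N_i$
firms of scope $s_i$, where $s_0=S$ and $s_{i+1}=(s_i-v_i)/k_i$. These firms are
\emph{active} if $s_i>0$.

\begin{definition}\label{d:eq}
An \emph{equilibrium} is a price function $p \colon [0,S] \to \RR_+$ and an
allocation such that
\begin{enumerate}
\item $p(0)=0$,
\item $p(s) \leq c(s-t)+g(k)+\delta k\, p(t/k)$ for all
    $0 \leq t \leq s \leq S$ and $k \in \NN$, and
\item $p(s_i) = c(v_i)+g(k_i)+\delta k_i\, p(s_{i+1})$ for all $i$.
\end{enumerate}
\end{definition}

A firm on layer $i$ has sales $p(s_i)$. As in \cite{yz}, its \emph{value added}
is $x_i := c(v_i)+g(k_i)$.

\subsection{Equivalence}

A \emph{network} is a finite rooted tree in which firm $f$ lies at depth $d_f$,
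performs $v_f \geq 0$ tasks and has $k_f \geq 0$ suppliers. With $g(0):=0$ and
$x_f := c(v_f)+g(k_f)$, its scope is $\sum_f v_f$ and its cost is
\[
    \cost := \sum_f \delta^{d_f} x_f .
\]
A network is \emph{symmetric} if $(v_f,k_f)$ depends only on $d_f$. Let $P(s)$
be the infimum of cost over symmetric networks of scope $s$, and call a
symmetric network \emph{optimal} if it attains this infimum. Scaling down every
$v_f$ shows that $P$ is nondecreasing.

\begin{proposition}\label{p:eq}
An equilibrium exists. In every equilibrium, finitely many firms are active,
$p(s_i)=P(s_i)$ for all $i$, and each active firm heads an optimal network.
Among optimal networks of bounded scope, the number of active firms is bounded.
\end{proposition}

For strictly convex $c$, existence is known from the papers cited above. The
allocation need not be unique, and our results apply to all equilibria.

\subsection{A Dual View}

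Suppose that a firm can sell any scope at a price of $\lambda$ per task. Its
suppliers then effectively face the price $\lambda/\delta$. This suggests
defining
\[
    c^*(\lambda) := \max_{v \geq 0}\{\lambda v - c(v)\},
    \qquad
    h(y) := \max_{k \in \NN}\{ky-g(k)\},
\]
and then defining a profit function by $\Pi(\lambda)=0$ for $\lambda \leq m$ and
\begin{equation}\label{eq:dual}
    \Pi(\lambda) = c^*(\lambda) + h\bigl(\delta\,\Pi(\lambda/\delta)\bigr).
\end{equation}
Each value of $\Pi$ is obtained in finitely many scalar steps. Note that
\eqref{eq:dual} also holds for $\lambda \leq m$. Let $v^-(\lambda)$ and
$v^+(\lambda)$ be the smallest and largest maximizers in the first term of
\eqref{eq:dual}, and let $\kappa^-(\lambda)$ and $\kappa^+(\lambda)$ be those in
the second.

\begin{proposition}\label{p:dual}
For each $\lambda>0$, the maximum of $\lambda \sum_f v_f - \cost$ over all
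networks equals $\Pi(\lambda)$. The function $\Pi$ is convex, with one-sided
derivatives
\begin{equation}\label{eq:der}
    \Pi'_\pm(\lambda)
    = v^\pm(\lambda)+\kappa^\pm(\lambda)\,\Pi'_\pm(\lambda/\delta),
\end{equation}
and the maximum is attained by a symmetric network of scope $\Pi'_+(\lambda)$.
\end{proposition}

Call $\lambda$ a \emph{shadow price} for $S$ if
$\Pi'_-(\lambda) \leq S \leq \Pi'_+(\lambda)$. One exists because
$\Pi \geq c^*$ is superlinear, and $\lambda \to \infty$ as $S \to \infty$. When
$S$ falls inside a jump of $\Pi'$, there can be a duality gap. The next result
bounds it in terms of the elasticities
\[
    E^\pm(\lambda) := \lambda\,\Pi'_\pm(\lambda)/\Pi(\lambda).
\]

\begin{proposition}\label{p:gap}
If $S$ is large and $\lambda$ is a shadow price for $S$, then
\begin{equation}\label{eq:gap}
    \frac{\lambda S}{2E^+(\lambda)}
    \leq \lambda S - P(S)
    \leq \Pi(\lambda)
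    \leq \frac{\lambda S}{E^-(\lambda)} .
\end{equation}
As $S \to \infty$, we have $E^-(\lambda) \to \infty$,
$E^+(\lambda) \leq (\log S)^C$, $\lambda = S^{o(1)}$ and
$\Pi(\lambda)=S^{1+o(1)}$. In particular, $P(S) \sim \lambda S$.
\end{proposition}

The first inequality is the one that forces firms to be large. It says that the
equilibrium network, valued at the shadow price, earns a surplus of order
$S^{1+o(1)}$. We will see that a network with small assembly outlays cannot do
so.

\section{Application: The Size Distribution of Firms}\label{s:size}

\subsection{Zipf's Law}

A \emph{size measure} assigns to the firms on layer $i$ a number $z_i$ with
\[
    g(k_i) \leq z_i \leq p(s_i).
\]
Examples are sales, value added, assembly costs, and the sum of assembly and
transaction costs used by \cite{knsz}. The number of firms of size at least $z$
is
\[
    R(z) := \sum_{i \,:\, z_i \geq z} N_i ,
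\]
and the \emph{rank} of a firm of size $z$ is $R(z)$.

\begin{theorem}\label{t:zipf}
Let Assumptions~\ref{a:c} and \ref{a:g} hold. For each $\epsilon>0$ there is a
$z_\epsilon$, depending only on $\epsilon$ and the primitives, such that for
every $S$, every equilibrium and every size measure,
\begin{equation}\label{eq:zipf}
    S z^{-1-\epsilon} \leq R(z) \leq S z^{-1+\epsilon}
\end{equation}
whenever $z \geq z_\epsilon$ and either
\begin{enumerate}
\item $z$ is the size of some firm, or
\item $b>0$ and $z \leq \max_i z_i$.
\end{enumerate}
Moreover, as $S \to \infty$, the number of active firms is $\asymp S$ and
$\max_i z_i = S^{1+o(1)}$.
\end{theorem}

By the last statement, $R(z)/S$ is, up to constants, the fraction of firms of
size at least $z$. Taking $z_i=g(k_i)$ also gives the degree distribution. If
some firm has $k$ suppliers, then $S g(k)^{-1+o(1)}$ firms have at least that
many.

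For sales, the rank-size rule is close to an accounting identity. Each
downstream layer is responsible for most of the tasks, so $N_i s_i \asymp S$,
and prices are nearly linear in scope. Accounting says nothing comparable about
value added, since a firm with large scope could be a small intermediary.
Optimization rules this out. At shadow prices, a firm adds suppliers until the
marginal assembly cost equals the surplus that a supplier brings. Its assembly
outlay is therefore about $1/e(k)$ times the total surplus of its suppliers,
and this surplus is nearly proportional to scope.

The argument needs diminishing returns in assembly. Without them the conclusion
fails.

\begin{proposition}\label{p:star}
Let Assumption~\ref{a:c} hold and, in place of Assumption~\ref{a:g}, suppose
that $g(k)/k$ has a finite limit. Then the sales of all firms other than the
final producer are bounded, uniformly over $S$ and over equilibria.
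\end{proposition}

\subsection{Power Costs and Concentration}

For power costs, the error in \eqref{eq:zipf} can be identified up to constant
factors.

\begin{theorem}\label{t:power}
Let Assumption~\ref{a:c} hold, let $e(k)=\gamma+O(1/k)$ with $\gamma>1$, and set
\[
    \theta := \frac{\log(1+\tau)}{\log(\gamma/(\gamma-1))}.
\]
The following statements hold uniformly over equilibria as $S \to \infty$.
\begin{enumerate}
\item The final price satisfies $p(S) \asymp S(\log S)^\theta$, and the number
    of active layers is $\log\log S/\log(\gamma/(\gamma-1))+O(1)$.
\item A firm with sufficiently large value added $x$ has $\asymp x^{1/\gamma}$
    suppliers, and its rank by value added is
    \[
        R(x) \asymp S\,\frac{(\log x)^{\theta-1}}{x}.
    \]
\item The largest firm's share of total value added satisfies
    \[
        \frac{\max_i x_i}{\sum_i N_i x_i} \asymp
        \begin{cases}
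            (\log S)^{\theta-1} & \text{if } \tau(\gamma-1)<1,\\
            1/\log\log S        & \text{if } \tau(\gamma-1)=1,\\
            1                   & \text{if } \tau(\gamma-1)>1.
        \end{cases}
    \]
\end{enumerate}
\end{theorem}

The threshold reflects two forces. Moving one layer downstream multiplies the
shadow value of the tasks by $1+\tau$. It also multiplies the ratio of surplus
to sales by about $1-1/\gamma$, because assembly absorbs a fraction $1/\gamma$
of the surplus. Value added accumulates downstream exactly when the product of
these factors exceeds one.

Power costs also show why part~2 of Theorem~\ref{t:zipf} requires $b>0$. The
proof of Theorem~\ref{t:power} gives
$\log x_{i+1} \sim (1-1/\gamma)\log x_i$, so the sizes within one network are
widely spaced. The function $R$ is then a staircase whose outer corners lie on
the Zipf line. The next section shows that pooling industries fills in the
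steps.

\section{Extension: Asymmetric Networks and Limit Distributions}\label{s:asym}

We now drop both symmetry and exact optimization. Call a sequence of networks
with scopes $S \to \infty$ \emph{asymptotically efficient} if
$\limsup \cost/P(S) \leq 1$. Equilibria have this property. So do finite
equilibrium networks of the model in which firms may assign unequal scopes to
their suppliers, since the no-entry condition still gives $p \leq P$ and zero
profits give $\cost=p(S)$.

Given a \emph{phase} $\phi \in (m,\delta m)$, let $\mu_j := \phi\,\delta^j$ for
$j \geq 0$. The index $j$ counts levels from the upstream end. Call $\phi$
\emph{regular} if both maximizers in \eqref{eq:dual} are unique at every
$\mu_j$. All but countably many phases are regular, because $c^*$ and $h$ are
convex and $\Pi$ is strictly increasing on $(m,\infty)$. Denote the unique
maximizers by $v(\mu)$ and $\kappa(\mu)$, and let
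$x(\mu) := c(v(\mu))+g(\kappa(\mu))$. Define masses $n_j$ by
\begin{equation}\label{eq:mass}
    n_{j-1} = \kappa(\mu_j)\, n_j \quad (j \geq 1),
    \qquad
    \sum_{j \geq 0} n_j\, v(\mu_j) = 1,
\end{equation}
and let $\nu_\phi$ be the measure that puts mass $n_j$ at $x(\mu_j)$ for each
$j$.

\begin{theorem}\label{t:limit}
Let Assumptions~\ref{a:c} and \ref{a:g} hold. Consider an asymptotically
efficient sequence of networks such that $\delta^{-\ell}P(S)/S$ converges to a
regular phase $\phi$ for some integers $\ell=\ell(S)$. Then, for every bounded
continuous $F$ that vanishes near zero,
\[
    \frac{1}{S}\sum_f F(x_f) \to \int F \, d\nu_\phi .
\]
\end{theorem}

Every regular phase occurs, as one sees by taking $S=\Pi'_+(\phi\,\delta^\ell)$
in Proposition~\ref{p:gap}. Now consider many large industries whose prices per
task are spread over a band of relative width $\tau$. Weighting industries by
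their mass of tasks leads to the pooled measure
\[
    \bar\nu := \int_m^{\delta m} \nu_\phi \, w(\phi)\, d\phi ,
\]
where we take $w$ to be any density that is bounded above and away from zero.
Constants in statements about $\bar\nu$ may depend on $w$.

\begin{theorem}\label{t:pool}
Under Assumptions~\ref{a:c} and \ref{a:g}, the following hold as $z \to \infty$.
\begin{enumerate}
\item For regular $\phi$, we have $\nu_\phi[z,\infty)=z^{-1+o(1)}$ along the
    atoms of $\nu_\phi$, and along all $z$ if $b>0$.
\item For every $b \in [0,1]$, we have $\bar\nu[z,\infty)=z^{-1+o(1)}$ along
    all $z$.
\item Under the conditions of Theorem~\ref{t:power},
    $\bar\nu[z,\infty) \asymp (\log z)^{\theta-2}/z$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{s:c}

Under the growth conditions imposed here, Coase's trade-off between the firm
and the market is enough to produce Zipf's law among identical firms. The
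exponent equals one for every transaction cost, because firms adjust their
number of suppliers. With power assembly costs, the transaction cost determines
a logarithmic correction and, through it, the degree of concentration.

These results are asymptotic, and we make no claim about their fit at a given
finite scale. They do not cover the case $c'(0)=0$ or the random search model
of \cite{yz}. For asymmetric networks we have described limit distributions at
regular phases, but not the few largest firms. These cases remain open.

\appendix
\section{Appendix}

We use two consequences of Assumption~\ref{a:g}, both derived from
$g(k+1)/g(k)=1+e(k)/k$. First, if $1<\gamma_0<\liminf_k e(k)$, then
$g(k)/k^{\gamma_0}$ is eventually increasing. Hence, for large $k$,
\begin{equation}\label{eq:g1}
    g(k) \geq k^{\gamma_0}/C
    \quad\text{and}\quad
    g(k')/k' \leq g(k)/k \;\text{ for all } 1 \leq k' \leq k.
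\end{equation}
Second, $\log(1+e(k)/k) \asymp k^{b-1}$. Summing gives, uniformly over
$2 \leq k'<k$,
\begin{equation}\label{eq:g2}
    \log \frac{g(k)}{g(k')} \asymp
    \begin{cases}
        \log(k/k')  & \text{if } b=0,\\
        k^b-(k')^b  & \text{if } b>0.
    \end{cases}
\end{equation}

\subsection{Proofs for Section~\ref{s:model}}

\begin{proof}[Proof of Proposition~\ref{p:eq}]
This proof does not use Assumption~\ref{a:g}. Choose $\eta>0$ with
$\max_{[0,\eta]}c' < \delta \min_{[0,\eta]}c'$. Consider a tree, possibly
infinite, of scope $s \leq \eta$ whose root performs $v<s$ tasks. It costs at
least
\begin{equation}\label{eq:small}
    c(v)+\delta (s-v)\min_{[0,\eta]}c' > c(s),
\end{equation}
so a single firm is strictly cheaper.

Fix $\bar s$. In a tree of cost at most $c(\bar s)$, each firm has
$g(k_f) \leq c(\bar s)$, and at most $c(\bar s)/(m\delta^d)$ tasks are performed
at depth $d$ or greater. Hence all scopes are at most $\eta$ at a depth that
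depends only on $\bar s$. For $s \leq \bar s$, the infimum defining $P(s)$ can
therefore be restricted to finitely many tree shapes, and it is attained by
compactness. The same bounds give the last claim of the proposition.

Decomposing a symmetric network at its root shows that
\[
    P(s)=\min_{0 \leq t \leq s,\; k \in \NN}\{c(s-t)+g(k)+\delta k P(t/k)\}.
\]
Thus $P$ and an optimal network, continued with $(v_i,k_i)=(0,1)$, form an
equilibrium.

Conversely, take any equilibrium. Conditions 1 and 2 and induction on depth give
$p \leq P$. Iterating condition 3 and using $p \geq 0$ shows that the tree
headed by a firm on layer $i$ costs at most $p(s_i) \leq P(s_i) \leq c(s_i)$.
By \eqref{eq:small}, $s_i \leq \eta$ implies $s_{i+1}=0$. The scopes eventually
fall below $\eta$, so the active part of each such tree is finite. It costs at
least $P(s_i)$, which proves the remaining claims.
\end{proof}

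\begin{proof}[Proof of Proposition~\ref{p:dual}]
For $\mu>0$, $v \geq 0$ and integer $k \geq 0$, put $y=\delta\Pi(\mu/\delta)$
and define the \emph{value loss}
\[
    L(\mu,v,k) := [c^*(\mu)-\mu v+c(v)]+[h(y)-ky+g(k)].
\]
Both brackets are nonnegative. Given a network and a price $\lambda$, let
$\lambda_d := \lambda\delta^{-d}$ and $L_f := L(\lambda_{d_f},v_f,k_f)$. By
\eqref{eq:dual},
\[
    \delta^{d_f}L_f
    = \delta^{d_f}\Pi(\lambda_{d_f})-k_f\,\delta^{d_f+1}\Pi(\lambda_{d_f+1})
      -(\lambda v_f-\delta^{d_f}x_f).
\]
If $N_d$ firms lie at depth $d$, then summing and telescoping gives
\begin{equation}\label{eq:loss}
    \sum_{f : d_f \geq d}\delta^{d_f}L_f
    = \delta^d N_d\,\Pi(\lambda_d)
      -\sum_{f : d_f \geq d}(\lambda v_f-\delta^{d_f}x_f).
\end{equation}
With $d=0$, this shows that $\lambda\sum_f v_f-\cost \leq \Pi(\lambda)$, with
equality if and only if all value losses vanish.

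If $\lambda<m$, a single firm with $v=0$ achieves equality. Otherwise, take the
symmetric network whose layers are the $d$ with $\lambda_d \geq m$. Let layer
$d$ choose $v^+(\lambda_d)$ and $\kappa^+(\lambda_d)$, except that the last
layer, where $y=0$, has no suppliers. All value losses then vanish. Hence $\Pi$
is a maximum of nondecreasing affine functions, and so is convex and
nondecreasing. The one-sided derivatives of $c^*$ and $h$ are their extreme
maximizers, so the chain rule gives \eqref{eq:der}. By \eqref{eq:der} and
induction from the last layer, the network just constructed has scope
$\Pi'_+(\lambda)$.
\end{proof}

\begin{lemma}\label{l:growth}
Let $y=\delta\Pi(\lambda/\delta)$, let $\kappa$ be any maximizer of $ky-g(k)$,
and let $q := g(\kappa)/(\kappa y)$. As $\lambda \to \infty$,
\begin{enumerate}
\item $\log\Pi(\lambda)/\log\lambda \to \infty$ and $\kappa \to \infty$, while
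    $c^*(\lambda)$ and $v^+(\lambda)$ are $O(\lambda^C)$;
\item $q \asymp \kappa^{-b}$, $\limsup q<1$ and
    $\Pi(\lambda)=(1-q)\,\kappa y\,(1+O(1/\lambda))$, so that
    $\Pi(\lambda) \asymp \kappa y \asymp \kappa^b g(\kappa)$; and
\item $E^-(\lambda) \to \infty$ and $E^+(\lambda) \leq (\log\kappa)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Pi \geq c^*$, we have $y \to \infty$ and hence $h(y)/y \to \infty$. Both
$\kappa$ and $\Pi(\lambda)/\Pi(\lambda/\delta)$ are at least $h(y)/y$, which
gives the first two claims of part~1. The others follow from
$c(v^+) \leq \lambda v^+$ and Assumption~\ref{a:c}.

For part~2, optimality of $\kappa$ gives
$g(\kappa)-g(\kappa-1) \leq y \leq g(\kappa+1)-g(\kappa)$. Equivalently,
\begin{equation}\label{eq:foc}
    \frac{\kappa\, e(\kappa-1)}{\kappa-1+e(\kappa-1)}
    \leq \frac1q \leq e(\kappa).
\end{equation}
The claims about $q$ now follow from Assumption~\ref{a:g}. Also,
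$h(y)=(1-q)\kappa y$, and $c^*(\lambda)/y=O(1/\lambda)$ by part~1. This proves
part~2, which implies that all maximizers at a given $\lambda$ are of the same
order.

For part~3, convexity gives $\Pi'_-(\lambda/\delta) \geq y/\lambda$, so the term
$v^\pm$ in \eqref{eq:der} is a relative error $O(1/\lambda)$. Writing $q^\pm$
for the value of $q$ at $\kappa^\pm$, we obtain
\[
    E^\pm(\lambda)
    =\frac{1+O(1/\lambda)}{1-q^\pm(\lambda)}\,E^\pm(\lambda/\delta).
\]
Fix a large $\Lambda$. Write $\lambda=t_\ell$, where $t_j=t_0\delta^j$ and
$t_0 \in [\Lambda,\delta\Lambda)$. The errors are summable, so
\begin{equation}\label{eq:elast}
    \log E^\pm(\lambda)
    = \sum_{j=1}^{\ell}\log\frac{1}{1-q^\pm(t_j)}+O(1).
\end{equation}
By part~2, the sum is $\asymp \Sigma := \sum_{j=1}^\ell \kappa_j^{-b}$, where
$\kappa_j := \kappa^+(t_j)$. It remains to show that $\Sigma \to \infty$ and
$\Sigma \leq C\log\log\kappa$.

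Let $u_j := \log\Pi(t_j)$. Part~2 gives $u_j-u_{j-1}=\log\kappa_j+O(1)$. If
$b=0$, then $\Sigma=\ell \to \infty$. Moreover $u_j \asymp \log\kappa_j$ by
part~2 and \eqref{eq:g2}, so $u_j$ grows at least geometrically and
$\ell \leq C\log u_\ell \leq C\log\log\kappa$.

If $b>0$, then $u_j \asymp \kappa_j^b$, again by part~2 and \eqref{eq:g2}. Hence
$u_j-u_{j-1} \asymp \log u_j$ and $u_j \asymp u_{j-1}$, so
\[
    \kappa_j^{-b} \asymp \frac{u_j-u_{j-1}}{u_j\log u_j}
    \asymp \int_{u_{j-1}}^{u_j}\frac{du}{u\log u}.
\]
Therefore $\Sigma \asymp \log\log u_\ell-\log\log u_0=\log\log\kappa+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gap}]
We suppress the argument $\lambda$ and put $\kappa=\kappa^+$. By the definition
of a shadow price, $E^- \leq \lambda S/\Pi \leq E^+$. Lemma~\ref{l:growth} gives
$\kappa \leq \Pi$ for large $\lambda$, and hence $\log\Pi \sim \log S$. The
asymptotic claims about $E^\pm$, $\lambda$ and $\Pi$ follow, as does the last
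inequality in \eqref{eq:gap}. The middle inequality follows from
Proposition~\ref{p:dual}.

For the first inequality, let $\sigma := \Pi'_+(\lambda/\delta)$,
$y := \delta\Pi(\lambda/\delta)$ and
$k := \min\{\kappa,\lceil S/\sigma\rceil\}$. Form a symmetric network whose root
performs $v^+$ tasks and has $k$ suppliers, each heading the network of scope
$\sigma$ that Proposition~\ref{p:dual} provides at price $\lambda/\delta$. Since
$S \leq \Pi'_+=v^++\kappa\sigma$, its scope $S'=v^++k\sigma$ satisfies
\[
    S \leq S' \leq S+\sigma+v^+,
    \qquad\text{and moreover}\qquad
    k/\kappa \geq S/\Pi'_+ .
\]
By \eqref{eq:g1}, its cost $\cost$ obeys
\[
    \lambda S'-\cost = c^*+ky-g(k)
    \geq \frac{k}{\kappa}\,\Pi \geq \frac{S\,\Pi}{\Pi'_+}
    =\frac{\lambda S}{E^+}.
\]
As $P(S) \leq P(S') \leq \cost$, we get
$\lambda S-P(S) \geq \lambda S/E^+-\lambda(\sigma+v^+)$. Finally,
$\Pi \leq \lambda S$ gives $\sigma \leq \Pi'_+/\kappa \leq E^+S/\kappa$. By
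Lemma~\ref{l:growth}, $(E^+)^2=o(\kappa)$ and $v^+ \leq S^{o(1)}$. Hence
$\sigma+v^+=o(S/E^+)$, which completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{s:size}}

The next lemma transfers the dual estimates to optimal networks.

\begin{lemma}\label{l:top}
There is an $\alpha'>0$ such that the following statements hold, uniformly over
optimal networks of scope $S \to \infty$ with shadow price $\lambda$.
\begin{enumerate}
\item We have $v_0 \leq S^{1-\alpha'}$, $s_1 \to \infty$, $k_0 \to \infty$ and
    \begin{equation}\label{eq:k0}
        k_0 \geq C^{-1}\,\kappa^+(\lambda)\,E^-(\lambda)/E^+(\lambda).
    \end{equation}
\item If $b=0$, then $g(k_0)=S^{1+o(1)}$.
\item If $b>0$, then $\max_i g(k_i)=S^{1+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every firm has value added at most $P(S)=S^{1+o(1)}$. This gives the upper
bounds in parts 2 and 3. With Assumption~\ref{a:c} it gives the bound on $v_0$.
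With \eqref{eq:g1} it gives $k_0 \leq S^{1/\gamma_0+o(1)}$, so $s_1 \to \infty$.

Each firm satisfies $\lambda v_f-\delta^{d_f}x_f \leq c^*(\lambda)$. Use this at
depths less than $d$ and use \eqref{eq:loss} at the other depths. Together with
\eqref{eq:gap}, this yields
\begin{equation}\label{eq:key}
    \frac{\lambda S}{2E^+(\lambda)}
    \leq c^*(\lambda)\sum_{i<d}N_i+\delta^d N_d\,\Pi(\lambda_d)
    \qquad (d \geq 1).
\end{equation}
Take $d=1$ and let $y=\delta\Pi(\lambda/\delta)$. Since
$c^*(\lambda) \leq S^{o(1)}$, for large $S$ we have
\[
    k_0\, y \geq \frac{\lambda S}{3E^+} \geq \frac{\Pi(\lambda)E^-}{3E^+}.
\]
Now \eqref{eq:k0} follows from $\Pi(\lambda) \asymp \kappa^+y$, and
$k_0 \to \infty$ follows from part~3 of Lemma~\ref{l:growth}.

If $b=0$, then \eqref{eq:k0} and \eqref{eq:g2} give
$g(k_0) \geq g(\kappa^+)/(\log S)^C$. Since
$g(\kappa^+) \asymp \Pi(\lambda)=S^{1+o(1)}$, part~2 holds.

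Now let $b>0$ and $K := \max_i k_i \geq 2$. Suppose that, for some
$\epsilon \in (0,1/2)$, we have $g(K) \leq S^{1-2\epsilon}$ along a sequence
$S \to \infty$. In the rest of this proof, constants may depend on $\epsilon$.
Let $d$ be the first integer with $\Pi(\lambda_d) \leq S^{1-\epsilon}$. For
$i<d$, put $\kappa_i := \kappa^+(\lambda_i)$. Since
$S^{1-\epsilon}<\Pi(\lambda_i) \leq S^{1+o(1)}$, Lemma~\ref{l:growth} and
\eqref{eq:g2} give, uniformly in $i<d$,
\[
    \kappa_i^b \asymp \log S,
    \qquad
    g(\kappa_i) \geq \frac{S^{1-\epsilon}}{C\log S},
    \qquad
    \Pi(\lambda_i) \sim \kappa_i\,\delta\,\Pi(\lambda_{i+1}).
\]
By \eqref{eq:g2}, $\kappa_i^b-K^b \geq C^{-1}\log S$, so $K/\kappa_i$ is bounded
by a constant less than one. Hence there is an $r<1$ such that, for large $S$,
\[
    K\delta\,\Pi(\lambda_{i+1}) \leq r\,\Pi(\lambda_i) \qquad (i<d).
\]
Each step divides $\Pi$ by at most $(\log S)^C$. Therefore
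$d \geq C^{-1}\log S/\log\log S$ and
$\Pi(\lambda_d) \geq S^{1-\epsilon-o(1)} \geq c^*(\lambda)$. Both $N_d$ and
$\sum_{i<d}N_i$ are at most $K^d$, so \eqref{eq:key} implies
\[
    \frac{\lambda S}{2E^+}
    \leq 2(K\delta)^d\,\Pi(\lambda_d) \leq 2r^d\,\Pi(\lambda)
    \leq 2r^d\lambda S .
\]
Thus $E^+ \geq r^{-d}/4$, which contradicts $E^+ \leq (\log S)^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:zipf}]
By Proposition~\ref{p:eq}, Lemma~\ref{l:top} applies to the network headed by
any firm of large scope. Fix $\bar s$ so large that $s_i \geq \bar s$ implies
$k_i \geq 2$, $s_{i+1} \geq 1$ and $v_i \leq s_i^{1-\alpha'}$, and so that
$\bar s^{-\alpha'}/(1-2^{-\alpha'}) \leq 1/2$. Let $I$ be the first layer with
$s_I<\bar s$. Scopes at least halve at each step before $I$, so
$\sum_{i<I}v_i/s_i \leq 1/2$. Since $N_{i+1}s_{i+1}=N_is_i(1-v_i/s_i)$, it
follows that
\begin{equation}\label{eq:count}
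    S/2 \leq N_i s_i \leq S \qquad (i \leq I).
\end{equation}

If $S \geq \bar s$, then $1 \leq s_I<\bar s$ and hence $N_I \asymp S$. The
earlier layers contain at most $N_I$ firms in total, and each firm on layer $I$
heads a bounded number of active firms. So there are $\asymp S$ active firms.
The claim about the largest size follows from Lemma~\ref{l:top} and
$z_i \leq P(S)$.

Below, $o(1)$ refers to $z \to \infty$ and is uniform in $S$. If $z_i \geq z$,
then $P(s_i) \geq z$, so $s_i \geq z^{1-o(1)}$ by Proposition~\ref{p:gap}.
Summing $N_i \leq S/s_i$ over these layers, whose scopes decrease geometrically,
gives $R(z) \leq Sz^{-1+o(1)}$.

For the lower bound, first let $b=0$ and $z=z_i$. Then $s_i$ is large and
$z \geq g(k_i)=s_i^{1+o(1)}$. By \eqref{eq:count},
$R(z) \geq N_i \geq Sz^{-1-o(1)}$.

Now let $b>0$ and $z \leq \max_i z_i$. This includes the case where $z$ is the
size of a firm. Put $t := z^{1+\epsilon/2}$. If $S<t$, then
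$R(z) \geq 1 \geq Sz^{-1-\epsilon}$. Otherwise, let $i$ be the last layer with
$s_i \geq t$. From $g(k_i) \leq P(s_i)$ and \eqref{eq:g2} we get
$k_i \leq (\log s_i)^C$. Since $s_i \leq 2k_is_{i+1}<2k_it$, it follows that
$s_i=t^{1+o(1)}$. By part~3 of Lemma~\ref{l:top}, each of the $N_i$ disjoint
networks headed by layer $i$ contains a firm whose assembly cost is
$s_i^{1+o(1)} \geq z$. Hence
$R(z) \geq N_i \geq S/(2s_i) \geq Sz^{-1-\epsilon}$ for large $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:star}]
Let $\beta := \lim_k g(k)/k$ and $a := \inf_{t>0}(\beta+\delta P(t))/t$. Using
$\lceil S/t\rceil$ suppliers of scope $t$ shows that
$\limsup_S P(S)/S \leq a<\infty$. In optimal networks we therefore have
$c(v_0)=O(S)$, so $v_0=o(S)$ and
\begin{equation}\label{eq:star}
    \frac{P(S)}{S} \geq (1-o(1))\,\frac{g(k_0)/k_0+\delta P(s_1)}{s_1}.
\end{equation}
Let $a_* := \liminf_S P(S)/S \geq m$. Along a sequence attaining $a_*$, the
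scope $s_1$ is bounded, since otherwise \eqref{eq:star} would give
$a_* \geq \delta a_*$. Hence $k_0 \to \infty$ along this sequence, and
\eqref{eq:star} gives $a_* \geq a$. Thus $P(S)/S \to a$.

If $s_1 \to \infty$ along any sequence of equilibria, then \eqref{eq:star} gives
$a \geq \delta a$, which is false. So $s_1$ is uniformly bounded, and
$p(s_i) \leq c(s_1)$ for all $i \geq 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
Assumption~\ref{a:g} holds with $b=0$, and $g(k) \asymp k^\gamma$. By
\eqref{eq:foc}, $q=1/\gamma+O(1/\kappa)$. These errors are summable in
\eqref{eq:elast}, because $\log\kappa_j \asymp u_j$ grows at least
geometrically. Hence
$E^\pm(\lambda) \asymp (\gamma/(\gamma-1))^\ell \asymp \lambda^{1/\theta}$.
Integrating $d\log\Pi=E^+\,d\log\lambda$ gives
\begin{equation}\label{eq:power}
    E^\pm(\lambda) \asymp \lambda^{1/\theta} \asymp \log\Pi(\lambda).
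\end{equation}
At a shadow price for $S$ we have $\log\Pi(\lambda) \sim \log S$. Therefore
\[
    P(S) \sim \lambda S \asymp S(\log S)^\theta
    \quad\text{and}\quad
    \Pi(\lambda) \asymp S(\log S)^{\theta-1}.
\]

Let $\kappa=\kappa^+(\lambda)$ and $y=\delta\Pi(\lambda/\delta)$, so that
$\Pi(\lambda) \asymp \kappa^\gamma$ and $y \asymp \kappa^{\gamma-1}$. By
\eqref{eq:k0} and \eqref{eq:power}, $k_0 \geq \kappa/C$. By \eqref{eq:loss} and
\eqref{eq:gap}, the value loss of the root is at most $\Pi(\lambda)$. Thus
\[
    g(k_0) \leq k_0y+\Pi(\lambda)
    \quad\text{and}\quad
    c(v_0) \leq \lambda v_0+\Pi(\lambda).
\]
The first inequality gives $k_0 \leq C\kappa$. The second gives
$c(v_0) \leq 2\Pi(\lambda)$, since $v_0 \leq S^{1-\alpha'}$. Apply these bounds
to the network headed by each firm, enlarging $\bar s$ if necessary. For all
$i<I$, we obtain
\begin{equation}\label{eq:layers}
\begin{gathered}
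    x_i \asymp k_i^\gamma \asymp s_i(\log s_i)^{\theta-1},\\
    \log s_{i+1}=(1-1/\gamma)\log s_i+O(\log\log s_i),
\end{gathered}
\end{equation}
where the second line uses $s_{i+1} \asymp s_i/k_i$.

In particular, $\log s_i$ decreases geometrically. Each step reduces
$\log\log s_i$ by $\log(\gamma/(\gamma-1))+O(\log\log s_i/\log s_i)$, and the
errors have bounded sum. The number of active layers after $I$ is bounded, so
part~1 follows.

If $x_i$ is large, then so is $s_i$, and every later layer has value added at
most $P(s_{i+1})=s_i^{1-1/\gamma+o(1)}<x_i$. Hence
$N_i \leq R(x_i) \leq 2N_i$. Part~2 follows from \eqref{eq:count} and
\eqref{eq:layers}. The same comparison shows that $\max_i x_i=x_0$ for large
$S$.

For part~3, total value added is at least $mS$, and the layers $i \geq I$
contribute $O(S)$. By \eqref{eq:count} and \eqref{eq:layers},
\[
    \sum_i N_ix_i \asymp S\Bigl(1+\sum_{i<I}(\log s_i)^{\theta-1}\Bigr).
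\]
The right side is of order $S$ if $\theta<1$, of order $S\log\log S$ if
$\theta=1$, and of order $S(\log S)^{\theta-1}$ if $\theta>1$. Since
$x_0 \asymp S(\log S)^{\theta-1}$ and $\theta-1$ has the sign of
$\tau(\gamma-1)-1$, the proof is complete.
\end{proof}

\subsection{Proofs for Section~\ref{s:asym}}

The system \eqref{eq:mass} has a unique solution, and $\sum_j n_j<\infty$. This
is because $v(\mu_j)$ is positive and grows at most geometrically in $j$, while
$\kappa(\mu_j) \to \infty$.

\begin{proof}[Proof of Theorem~\ref{t:limit}]
In this proof, error terms may depend on the sequence of networks. Let $\lambda$
be a shadow price for $S$. By Proposition~\ref{p:gap},
$\lambda\delta^{-\ell} \to \phi$ and $\Pi(\lambda)=o(\lambda S)$. Asymptotic
efficiency and \eqref{eq:loss} with $d=0$ give
\begin{equation}\label{eq:oS}
    \sum_f \frac{L_f}{\lambda_{d_f}}
    =\frac{\Pi(\lambda)-\lambda S+\cost}{\lambda}=o(S).
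\end{equation}
Say that firm $f$ is on level $j=\ell-d_f$, and let $M_j$ be the number of firms
on level $j$. Their price $\lambda_{d_f}$ converges to $\phi\,\delta^j$. We
treat three groups of levels.

\textbf{Negative levels.} For large $S$, their prices are at most some $m'<m$.
Then $L_f=x_f-\lambda_{d_f}v_f \geq (1-m'/m)x_f$. By \eqref{eq:oS}, these firms
have total value added $o(S)$. They therefore perform $o(S)$ tasks and
contribute $o(S)$ to $\sum_f F(x_f)$.

\textbf{High levels.} Consider a level $j \geq 0$ with depth $d$ and price
$\mu=\lambda_d$. By \eqref{eq:loss} and \eqref{eq:oS}, we have
$\delta^dM_j\Pi(\mu) \leq 2\lambda S$ for large $S$. That is,
\begin{equation}\label{eq:Mj}
    M_j \leq 2S\mu/\Pi(\mu).
\end{equation}
Each firm on this level satisfies
$\mu v_f \leq c^*(2\mu)+c(v_f)-\mu v_f \leq c^*(2\mu)+L_f$. By part~1 of
Lemma~\ref{l:growth}, $(\mu+c^*(2\mu))/\Pi(\mu)=O(1/\mu)$. Summing over $j>J$
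and using \eqref{eq:oS}, we find that the levels above $J \geq 1$ contain
$O(\delta^{-J}S)$ firms and perform $O(\delta^{-J}S)+o(S)$ tasks.

\textbf{Fixed levels.} Fix $j \geq 1$. The function $L$ is continuous, and it is
superlinear in $(v,k)$ uniformly for $\mu$ near $\mu_j$. By regularity,
$L(\mu_j,\cdot,\cdot)$ vanishes only at $(v(\mu_j),\kappa(\mu_j))$. Here $k=0$
is excluded because $\Pi(\mu_{j-1})>0$. Hence, for each $\epsilon>0$, there is a
$C_\epsilon$ such that
\[
    |v-v(\mu_j)|+|k-\kappa(\mu_j)| \leq \epsilon+C_\epsilon L(\mu,v,k)
\]
for all $(v,k)$ and all $\mu$ sufficiently close to $\mu_j$. For $j=0$, the same
holds with $\max\{k,1\}$ in place of $k$ on the left, a change that does not
affect value added. By \eqref{eq:oS} and \eqref{eq:Mj}, the sum of the left side
over level $j$ is $o(S)$. It follows that level $j$ performs $v(\mu_j)M_j+o(S)$
tasks and contributes $F(x(\mu_j))M_j+o(S)$ to $\sum_f F(x_f)$. For $j \geq 1$,
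it also follows that $M_{j-1}=\kappa(\mu_j)M_j+o(S)$.

By \eqref{eq:Mj}, every subsequence has a further subsequence along which
$M_j/S$ converges for all $j \geq 0$. The tasks on all levels sum to $S$, so
letting $J \to \infty$ shows that the limits solve \eqref{eq:mass}. Hence
$M_j/S \to n_j$ for each $j$. Adding the contributions of the three groups and
letting $J \to \infty$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pool}]
If $\phi$ is regular, then \eqref{eq:der} shows that $\Pi$ is differentiable at
each $\mu_j$. Multiplying \eqref{eq:der} by $n_j$ and iterating gives
\[
    n_j\Pi'(\mu_j)=\sum_{i \leq j}n_iv(\mu_i)=1-\sum_{i>j}n_iv(\mu_i).
\]
In particular $n_i \leq 1/\Pi'(\mu_i) \leq \mu_i/\Pi(\mu_i)$. By
Lemma~\ref{l:growth}, the last sum therefore tends to zero uniformly in $\phi$.
Write $u=\Pi(\mu_j)$ and $E=E^\pm(\mu_j)$. The same lemma and \eqref{eq:g2}
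give, uniformly in $\phi$,
\begin{equation}\label{eq:nj}
    n_j \sim \frac{\mu_j}{E\,u}=u^{-1+o(1)},
    \qquad
    \frac{u}{C\log u} \leq x(\mu_j) \leq Cu,
\end{equation}
and $x(\mu_j) \asymp u$ when $b=0$.

Let $j$ be the first index with $x(\mu_j) \geq z$. For large $z$, the masses at
least halve from one index to the next, so
$\nu_\phi[z,\infty) \leq 2n_j \leq z^{-1+o(1)}$. If $z$ is an atom, the reverse
bound follows from \eqref{eq:nj}. If $b>0$, then
$\log\Pi(\mu_j) \sim \log\Pi(\mu_{j-1})$, as shown in the proof of
Lemma~\ref{l:growth}. Hence $x(\mu_j)=z^{1+o(1)}$, and the reverse bound holds
for all $z$. This proves part~1.

For the pooled measure, use \eqref{eq:nj}, substitute $\mu=\phi\,\delta^j$, and
then substitute $u=\Pi(\mu)$. For large $z$, this gives
\[
    \bar\nu[z,\infty)
    \asymp \int_{\{x(\mu) \geq z\}}\frac{d\mu}{\mu\,\Pi'(\mu)}
    =\int_{\{x(\mu) \geq z\}}\frac{\mu}{E^2}\,\frac{du}{u^2}.
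\]
By \eqref{eq:nj}, up to a null set the domain contains
$\{u \geq z(\log z)^2\}$ and is contained in $\{u \geq z/C\}$. Since
$\mu/E^2=u^{o(1)}$, part~2 follows. Under the conditions of
Theorem~\ref{t:power}, we have $x(\mu) \asymp u$, and \eqref{eq:power} gives
$\mu/E^2 \asymp (\log u)^{\theta-2}$. This proves part~3.
\end{proof}

\end{document}
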